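# Quantifying the cost of shifting bias: efficient concept learning with a hidden vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that many concepts over $n$ attributes with $q$ values each are to be learned. Each concept is a conjunction or disjunction of $s$ terms from a shared vocabulary of $r$ sets of attribute values, and the vocabulary is never shown to the learner. For every fixed $k$ we give a polynomial-time learner that makes $O(ks^2r^{1/k})$ mistakes per concept, plus a polynomial start-up cost that is paid only once. Nothing is assumed about how the vocabulary, the concepts or the instances are chosen. The learner's hypotheses are numerical predictors rather than rules.

When the vocabulary comes from unknown hierarchies on the attributes, we learn internal disjunctive concepts to small expected average error from a sample per concept whose size is independent of $q$, provided there are polynomially many concepts.

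Finally, we state a hardness hypothesis for noisy planted constraint satisfaction and verify it for low-degree tests. Under this hypothesis the trade-off is tight: given $q^b\,\mathrm{poly}(n,r)$ single-term concepts, with $b>1$ not an integer, the best exponent of $r$ attainable in polynomial time is $1/\lfloor b\rfloor$.

**Introduction**

This paper is about what it costs a learner to acquire its own bias. Haussler [H86] showed what a good bias is worth once it has been supplied. If the values of each attribute are arranged in a known hierarchy, a concept with $s$ terms can be learned efficiently to error $\epsilon$ from $(s\log n)/\epsilon$ observations, up to logarithmic factors, however large the hierarchies are. He went on to propose that a learner facing many concepts could grow the hierarchies itself, by turning compound terms that recur into new abstract values. This is a shift of bias in the sense of Utgoff [U86].

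The proposal came without a guarantee, and there is an obstacle to giving one. Each concept is seen only on its own instances. A small sample touches few of the $q$ values, so two concepts that use the same term may give no sign of it. Nor does a teacher label the terms, as one does in [RS88] and [DFJPW21].

We use two versions of the problem, each with $T$ concepts. In the *on-line* version, each trial names a concept and presents an instance, and the learner predicts the label before seeing it. Trials for different concepts may be interleaved in any order. In the *statistical* version, each concept has its own arbitrary distribution, and the learner receives an independent sample of each. It returns $T$ hypotheses, each evaluable in polynomial time, and is judged by the expected average of their errors.

A mistake bound of the form $mT+I$ separates two measures of performance.

1. The *rate* $m$ is the amortized cost of one more concept. It measures the strength of the acquired bias.
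2. The *start-up cost* $I$ is independent of $T$. It is the price of acquiring that bias.

With unlimited computation, the halving algorithm [L88] has rate $O(s\log r)$ and start-up cost $r(q+\log n)$. Statistical bounds of this kind are known for exact minimizers of non-convex objectives [B00], [MPR13].

The known polynomial-time rates are much larger. Learning each concept separately with Winnow [L88] gives $O(sq\log(nq))$. Methods that learn a shared linear representation or kernel [CCG10], [BHKL19] have guarantees that grow linearly with $r$. The case $n=s=1$ is the problem of learning a binary relation with $r$ row types [GRS93]. Even there the known bounds are $O(rq+T\sqrt{q\log r})$ [GW95] and $O(r(T+q)\log(T+q))$ [HPP16]. The efficient lifelong learners of [BBV15] rely on assumptions about the distributions or the vocabulary.

We show that the rate can be brought below *any* fixed power of $r$, with polynomial time and polynomial start-up cost (Theorems 1 and 2). To my knowledge this is new even for binary relations. For hidden hierarchies we also recover the independence of $q$ that Haussler obtained for known ones (Theorem 3). Section 3 gives a matching lower bound on the exponent, conditional on a hypothesis stated there.

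The closest precedents for the exponent $1/k$ use sum-of-squares relaxations. Hazan and Ma [HM16] compress fully observed vectors with respect to an unknown dictionary. Kong, Somani, Kakade and Oh [KSKO20] cluster small regression samples under distributional assumptions.

## 1. Learning with a hidden vocabulary

We work in a linear setting that also covers real-valued terms and noisy labels. On trial $j$ the environment names a concept $t_j\in\{1,\dots,T\}$ and presents $x_j\in\mathbb R^d$ with Euclidean norm at most 1. The learner announces a real number $\hat y_j$ and then receives a number $g_j\in[-1,1]$, to be thought of as the slope of its loss at $\hat y_j$.

A *vocabulary* is a set $V$ of at most $r$ vectors such that
$$\|v\|\le B\quad\text{and}\quad|\langle v,x_j\rangle|\le1\qquad\text{for all }v\in V\text{ and all }j.$$
A vector $w$ has *weight* at most $s$ if $w=\sum_{v\in V}\alpha_vv$ with $\sum_v|\alpha_v|\le s$. The learner knows the bounds $r,s,B\ge1$, but not $V$.

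Fix an integer $k\ge1$ and $0<\epsilon\le1$, and put
$$m=\left\lceil\frac{16ks^2r^{1/k}}{\epsilon^2}\right\rceil,\qquad h=2kr\left(\frac{2s^2}{\epsilon^2}\right)^k,\qquad I=h^2B^{2k}(1+k\ln d).\tag{1}$$

A learner that knew $V$ could run a $p$-norm algorithm [GLS01], [G03], which is governed by the potential $\sum_v\langle v,z\rangle^{2k}$. This potential depends on $V$ only through one matrix of order $d^k$, and it is linear in that matrix. We therefore learn the matrix instead of the vocabulary. To make the change in potential linear in each new observation as well, we delete the terms in which an observation is repeated.

A *block* is a list $Z=(z_1,z_2,\dots)$ of at most $m$ vectors. Define the symmetric matrix
$$S(Z)=\frac1{2km^{2k-1}}\sum (z_{i_1}\otimes\cdots\otimes z_{i_k})(z_{i_{k+1}}\otimes\cdots\otimes z_{i_{2k}})^{\top},\tag{2}$$
where the sum is over all sequences of $2k$ *distinct* positions in $Z$. Write $(Z,x)$ for $Z$ with $x$ appended. Then $S(Z,x)-S(Z)$ is linear in $x$.

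*Algorithm 1. (incremental learning with a shared bias)*

1. Set the shared matrix $A$, of order $d^k$, to zero. Give each concept $t$ an empty block $Z_t$.
2. On a trial for concept $t$ with instance $x$, let $\Delta=S(Z_t,x)-S(Z_t)$. Announce a number $\hat y$ within $\epsilon$ of
$$y^*=\epsilon hB^{2k}d^{-k}\operatorname{tr}(e^A\Delta).$$
3. Receive $g$. If $g\ne0$, do the following.
   a. Replace $A$ by $A-g\Delta/h-g^2\Delta^2/h^2$.
   b. Append $-gx$ to $Z_t$. If $Z_t$ now has $m$ entries, close it and give concept $t$ a new empty block.

Step 3a is the matrix exponentiated gradient update [TRW05] with a second-order correction, as in [SL14]. Related updates are used for on-line matrix prediction in [HKS12] and [HPP16]. Flattening an even-order tensor into a square matrix is familiar from the refutation of random constraints [AOW15].

For rational inputs, the running time is polynomial in $d^k$, $m^k$ and the length of the input. It is therefore polynomial for fixed $k$.

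**Theorem 1.** Consider any sequence of trials, and let $J$ be the number with $g_j\neq0$. For every vocabulary $V$ and all $w_1,\dots,w_T$ of weight at most $s$, Algorithm 1 satisfies
$$\sum_jg_j\bigl(\hat y_j-\langle w_{t_j},x_j\rangle\bigr)\le\epsilon\,(4J+2mT+I).\tag{3}$$

The first lemma shows that deleting repetitions does little harm. A term that is well correlated with a block still makes a large positive contribution, and no term makes a large negative one. Write $a_+=\max(a,0)$ and $R=8km$.

**Lemma 1.** For $b\in[-1,1]^m$, let $u=\sum_ib_i$, and let $H(b)$ be the sum of $b_{i_1}\cdots b_{i_{2k}}$ over all sequences of distinct indices. Then
$$H(b)\ge(u^2-R)_+^k-R^k.$$

*Proof.* First suppose $b\in\{-1,1\}^m$. Let $H_j$ be the corresponding sum over sequences of length $j$. Then $H_0=1$ and $H_1=u$. Multiplying $H_j$ by $u$ and separating the terms in which the new index is a repetition gives
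$$H_{j+1}=uH_j-j(m-j+1)H_{j-1}.$$
This is the recurrence of the Krawtchouk polynomials. It shows that $H_{2k}$ is an even polynomial in $u$. It also shows that $H_{2k}$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(m-j+1)}$, for $1\le j<2k$.

These entries are at most $\sqrt{2km}$, so the roots are real and have absolute value at most $\sqrt R$. Hence
$$H_{2k}=\prod_{i=1}^k(u^2-\rho_i)\qquad\text{with }0\le\rho_i\le R.$$
If $u^2\ge R$, the product is at least $(u^2-R)^k$. Otherwise its absolute value is at most $R^k$.

For general $b$, round the coordinates independently to signs with means $b_i$. Since $H$ is multilinear, its expectation is $H(b)$. Since $(u^2-R)_+^k$ is convex in $u$, Jensen's inequality completes the proof. $\square$

The vocabulary is represented by the positive semidefinite matrix
$$\Psi=\frac{\epsilon h}{r}\sum_{v\in V}v^{\otimes k}(v^{\otimes k})^\top .$$
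The next lemma says that this one matrix does nearly as well on every block as the best vector of weight $s$ for that block.

**Lemma 2.** For every block $Z$ formed by the algorithm and every $w$ of weight at most $s$,
$$\sum_i\langle w,z_i\rangle\le2\epsilon m+\operatorname{tr}(\Psi S(Z)).$$

*Proof.* Let $b^v$ be the list of numbers $\langle v,z_i\rangle$, padded with zeros to length $m$. Put
$$U=\max_{v\in V}\Bigl|\sum_ib^v_i\Bigr|,\qquad\Lambda=\left(\frac{\epsilon^2m^2}{2s^2}\right)^k.$$
The left side of the claim is at most $sU$. By (1) and (2),
$$\operatorname{tr}(\Psi S(Z))=\frac{\epsilon m}{\Lambda}\sum_{v\in V}H(b^v).$$
The choice of $m$ gives $\epsilon^2m^2/(2s^2)\ge Rr^{1/k}$, and so $\Lambda\ge rR^k$. By Lemma 1, the right side of the claim is therefore at least
$$\epsilon m\left(1+\frac{(U^2-R)_+^k}{\Lambda}\right).$$
If $sU\le\epsilon m$, we are done. Otherwise $U^2>\epsilon^2m^2/s^2\ge2R$, and
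$$\frac{(U^2-R)^k}{\Lambda}\ge\frac{(U^2/2)^k}{\Lambda}=\left(\frac{sU}{\epsilon m}\right)^{2k}\ge\frac{sU}{\epsilon m}.\qquad\square$$

*Proof of Theorem 1.* The matrix $\Delta$ consists of the terms of (2) that involve the new vector, and there are at most $2km^{2k-1}$ of them. Before normalization, each has operator norm at most 1. Each also maps $v^{\otimes k}$ to a vector of norm at most 1, because every inner product of $v$ with an instance or block entry lies in $[-1,1]$. Consequently
$$\|\Delta\|\le1,\qquad\operatorname{tr}(\Psi\Delta^2)=\frac{\epsilon h}{r}\sum_v\|\Delta v^{\otimes k}\|^2\le\epsilon h.\tag{4}$$

Let $\tau=\epsilon hB^{2k}$, so that $\operatorname{tr}\Psi\le\tau$. Consider the quantity $P=\tau d^{-k}\operatorname{tr}e^A$, whose initial value is $\tau$.

In an update, put $X=-g\Delta/h$. Since $h\geq2$, we have $\|X\|\le1/2$, and hence $e^{X-X^2}\preceq\mathrm{Id}+X$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+Y}\le\operatorname{tr}(e^Ae^Y)$ for symmetric $A$ and $Y$, shows that the new value of $P$ is at most $P-gy^*/h$. At the end of the sequence, therefore,
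$$\frac1h\sum_jg_jy_j^*\le\tau-P.$$

Let $\lambda$ be the largest eigenvalue of the final $A$. Then $\operatorname{tr}(\Psi A)\le\tau\lambda_+$, and
$$P\ge\tau e^{\lambda-k\ln d}\ge\tau(1+\lambda-k\ln d)_+.$$
For either sign of $\lambda$ it follows that
$$\sum_jg_jy_j^*+h\operatorname{tr}(\Psi A)\le h\tau(1+k\ln d)=\epsilon I.\tag{5}$$

By linearity, appending $-gx$ to a block $Z$ adds exactly $-g\Delta$ to $S(Z)$. Summing over all nonempty blocks, closed or still open, gives
$$hA=\sum_ZS(Z)-\frac1h\sum_jg_j^2\Delta_j^2.$$
Together with (4) and (5), this yields
$$\sum_jg_jy^*_j+\sum_Z\operatorname{tr}(\Psi S(Z))\le\epsilon(J+I).\tag{6}$$

There are at most $T+J/m$ nonempty blocks, and each belongs to a single concept. So by Lemma 2,
$$-\sum_jg_j\langle w_{t_j},x_j\rangle\le2\epsilon(mT+J)+\sum_Z\operatorname{tr}(\Psi S(Z)).$$
Combine this with (6). Replacing each $y_j^*$ by $\hat y_j$ costs at most a further $\epsilon J$, which proves (3). $\square$

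Two consequences follow by choosing $g_j$.

**Corollary 1.** Suppose each trial has a convex 1-Lipschitz loss, and $g_j$ is a subgradient of it at $\hat y_j$. If $T\ge I$ and each concept has $m$ trials, the learner's average loss is at most $7\epsilon$ more than that of the best vocabulary with the best vectors of weight at most $s$.

*Proof.* By convexity, the difference of total losses is at most the left side of (3). Divide by $mT$. $\square$

This gives an efficient learner for multitask sparse coding [MPR13] with terms bounded on the data. It needs no incoherence or distributional assumption.

For labels $y_j\in\{-1,1\}$, take $\epsilon=1/8$ and predict the sign of $\hat y_j$. Set $g_j=-y_j$ after a mistake and $g_j=0$ otherwise.

**Corollary 2.** For every vocabulary and all $w_1,\dots,w_T$ of weight at most $s$, the number $M$ of mistakes satisfies
$$M\le2L+mT+I,\qquad\text{where }L=\sum_j\bigl(1-y_j\langle w_{t_j},x_j\rangle\bigr)_+.\tag{7}$$
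Here $m=O(ks^2r^{1/k})$ and $I=O_k(r^2s^{4k}B^{2k}\log 2d)$.

*Proof.* We have $J=M$, and $g_j\hat y_j\ge0$ on every mistake. Hence (3) gives $M-L\le M/2+(2mT+I)/8$. $\square$

## 2. Application: internal disjunctive concepts over unknown hierarchies

We return to $n$ attributes with $q$ values each. A *term* says that one attribute lies in some set of values. As in [H86], a *pure conjunctive* or *pure disjunctive* concept is a conjunction or disjunction of terms. An *internal disjunctive* concept is a conjunction of compound terms, each a disjunction of terms on a single attribute. The *size* of a concept is its total number of terms.

We take the terms inside a compound term to be disjoint. For nodes of a tree or intervals of a linear order, this can be arranged without increasing the size.

Let $\phi_1,\phi_2,\dots$ be the indicator functions of the terms of a concept of size at most $s$. Let $c$ be its number of conjuncts, with $c=1$ for a pure disjunctive concept. The function
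$$f=2\sum_i\phi_i-(2c-1)\tag{8}$$
is at least 1 on positive instances and at most $-1$ on negative ones. Moreover $|f|\le2s-1$ for any zero-one values of the $\phi_i$.

**Theorem 2.** Fix $k$. Suppose all $T$ concepts are of the above types, have size at most $s$, and use terms from one unknown set of $r$ terms. There is a polynomial-time learner that, on any sequence of trials with $E$ wrong labels, makes at most
$$O(ks^2r^{1/k})\,T+4sE+O_k\bigl(r^2s^{4k}(nq)^k\log 2nq\bigr)$$
mistakes.

*Proof.* Encode an instance by its $nq$ attribute-value indicators, divided by $\lceil\sqrt n\,\rceil$. Each term, and the constant function 1, is then the inner product with a vector of squared norm at most $4nq$. These $r+1$ vectors form a vocabulary, in which (8) has weight at most $4s$. A correct label contributes nothing to $L$, and a wrong label contributes at most $2s$. Apply Corollary 2. $\square$

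The usual conversion carries this over to the statistical problem. Take $m'$ observations of each concept and present them on-line, one concept after another. For each concept, return the predictor that was in force at a uniformly random one of its $m'$ trials. The error of that predictor is the conditional probability of a mistake on that trial. Therefore
$$\text{expected average error}=\frac{\mathbb E M}{m'T}.\tag{9}$$
In particular, with correct labels, rate $m$ and start-up cost $I$ give error at most $\epsilon$ from $\lceil2m/\epsilon\rceil$ observations per concept, once $T\ge I$.

Now suppose each attribute has an unknown tree with the $q$ values as leaves, or an unknown linear order. The terms are the nodes or the intervals. Listing the leaves of a tree from left to right turns its nodes into intervals, so it is enough to treat orders.

Theorem 2 applies, but its rate grows with $q$ through $r$. We remove this dependence by describing intervals relative to a few sampled instances.

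*Algorithm 2. (learning over unknown hierarchies to error $\epsilon$)*

1. For each concept, set aside $a=\lceil16s^2/\epsilon\rceil$ instances as *anchors*.
2. Encode any other instance of that concept as follows. For each attribute $i$ and each $j\le a$, use $q^2$ indicators to record the pair consisting of its own value on attribute $i$ and that of the $j$th anchor. Divide the whole vector by $\lceil\sqrt{na}\,\rceil$.
3. Run the learner of Corollary 2 with $d=naq^2$, $B^2=4naq^2$, $r=2na+1$ and weight bound $6s$. If $m$ is its rate, use $m'=\lceil4m/\epsilon\rceil$ observations of each concept, and return hypotheses as in (9).

**Theorem 3.** Fix $k$. There is a polynomial $T_0$ in $n,q,s$ and $1/\epsilon$ with the following property. Take any $T\ge T_0$ pure conjunctive, pure disjunctive or internal disjunctive concepts of size at most $s$ over the same unknown hierarchies, each with its own distribution. Then Algorithm 2 runs in polynomial time and attains expected average error at most $\epsilon$ from
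$$O\!\left(\frac{ks^2}{\epsilon}\left(\frac{ns^2}{\epsilon}\right)^{1/k}\right)\tag{10}$$
correctly labeled observations of each concept.

*Proof.* For each $i$ and $j$, consider the two statements that the instance precedes anchor $j$ in the hidden order of attribute $i$, strictly and weakly. The indicator of each is a linear function of the encoding. Its coefficient vector depends only on $i$, $j$ and the hidden order, so it is the same for all concepts. Together with the constant function, these vectors form a vocabulary with the parameters of step 3.

Fix a concept. Replace each of its intervals by the smallest interval containing the anchor values that lie in it, or by the empty set if there are none. The indicator of a nonempty replacement is the difference of two members of the vocabulary. Substituting the replacements into (8) gives a function $\tilde f$ of weight at most $6s$.

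Suppose a fresh instance lies in an interval but outside its replacement. Then among the $a+1$ instances, its value is strictly the smallest or strictly the largest of those lying in the interval. By symmetry this has probability at most $2/(a+1)$.

Hence $\tilde f$ differs from $f$ on a fresh instance with probability at most $2s/(a+1)$. When it does, the contribution to $L$ is at most $2s$. So
$$\mathbb E L\le m'T\cdot\frac{4s^2}{a+1}\le\frac{m'T\epsilon}{4}.$$

Let $T_0$ be a polynomial bound on the start-up cost $I$ of the learner in step 3. By (7) and (9), the expected average error is at most $\epsilon/2+2m/m'\le\epsilon$. Finally, $m=O(ks^2(na)^{1/k})$, so $a+m'$ is bounded by (10). $\square$

Formula (10) involves neither $q$ nor the shapes of the trees. The sample of any one concept may contain a vanishing fraction of the values, and no concept is ever given a larger sample than the others.

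## 3. The trade-off between start-up cost and rate

Could a polynomial-time learner reach the logarithmic rate of the halving algorithm? We examine the simplest hierarchies. In the *one-split problem*, each attribute has one hidden abstract value, so $r=n$, and every concept is a single term.

With unlimited computation, $O(\log n)$ observations per concept give error $1/10$ once $T\ge nq$. In polynomial time, Theorem 2 and (9) give this error from
$$O(kn^{1/k})\text{ observations per concept, once }T\ge C_k\,n^{k+2}q^k\log 2nq,\tag{11}$$
where $C_k$ depends only on $k$. We relate any improvement to a planted constraint problem.

For $\ell$ one less than a power of two and $\ell>2k+1$, there is an efficiently constructible subgroup $W$ of $\{-1,1\}^\ell$, with $|W|\le2(\ell+1)^k$, whose uniform distribution is uniform on every $2k+1$ coordinates [ABI86].

A *clause* is a pair $(u,b)\in[Q]^\ell\times\{-1,1\}^\ell$. We compare two distributions on lists of clauses.

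- In the *null* distribution, the clauses are independent and uniform.
- In the *planted* distribution, a table $\sigma:[\ell]\times[Q]\to\{-1,1\}$ is first chosen uniformly, and the clauses are independent given $\sigma$. With probability $1/2$ a clause is uniform. Otherwise $u$ is uniform and $b_j=\sigma(j,u_j)w_j$ for all $j$, where $w$ is uniform in $W$.

The uniform clauses are included to prevent solution by Gaussian elimination.

**Hypothesis P.** For all $k\ge1$ and $\gamma>0$, the following holds for all sufficiently small $\beta>0$. Let $\ell$ be the largest admissible length that is at most $Q^\beta$. Then no randomized polynomial-time algorithm, given $\lfloor Q^{k+1-\gamma}\rfloor$ clauses, distinguishes the two distributions with advantage $1/2$ for all large $Q$.

For constant $\ell$, the exponent $k+1$ is the one in the known lower bounds for statistical algorithms [FPV18] and sum-of-squares refutation [KMOW17]. Here $\ell$ grows, and I do not know how to derive Hypothesis P from a standard cryptographic assumption. Theorem 5 below gives unconditional evidence for it.

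**Theorem 4.** Assume Hypothesis P. Fix $k\ge1$, $0<\gamma<1/k$ and $C$. No polynomial-time learner for the one-split problem attains expected average error $1/10$ from $n^{1/k-\gamma}q^{o(1)}$ observations per concept for all $T\ge Cn^Cq^{k+1-\gamma}$.

*Proof.* Suppose there is such a learner. Set
$$T=\lceil Q^{k+1-\gamma/2}\rceil,\qquad n=\lceil2|W|\ln(100T)\rceil,\qquad q=2\ell Q.$$
Then $\ell=\Theta(Q^\beta)$ and $n=O(\ell^k\log Q)$. For small enough $\beta$ and large $Q$, we have
$$T\ge Cn^Cq^{k+1-\gamma}\qquad\text{and}\qquad nT\le Q^{k+1-\gamma/4}.$$
The learner also uses at most $\ell^{1-k\gamma}Q^{o(1)}\le\ell/4$ observations per concept. We build a distinguisher that uses $nT$ clauses.

The values of each attribute are the triples in $[\ell]\times[Q]\times\{-1,1\}$. For each concept, take $n$ fresh clauses $(u^i,b^i)$ and independent uniform labels $y_1,\dots,y_\ell$. Form $\ell$ instances, the $j$th of which has label $y_j$ and has the value
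$$(j,\;u^i_j,\;b^i_jy_j)$$
on attribute $i$. The concept's distribution is uniform on these $\ell$ instances.

Draw the samples and run the learner within its time bound, replacing any invalid output by a constant hypothesis. Compute the average error of its hypotheses, and answer "planted" if this is below $1/3$.

Under the null distribution, the labels are independent of the instances. At least $3\ell/4$ labels of each concept are never shown to the learner, and these are fair coins independent of its output. By Hoeffding's inequality, the answer is "planted" with probability $o(1)$.

Under the planted distribution, let the hidden abstract value of each attribute be the set of triples $(j,u,e)$ with $e\,\sigma(j,u)=1$. If clause $i$ of a concept satisfies $b^i_j=\sigma(j,u^i_j)$ for every $j$, then the term on attribute $i$ reproduces all $\ell$ labels.

Given $\sigma$, each clause has this property independently, with probability at least $1/(2|W|)$. By the choice of $n$, with probability at least $0.99$ every concept has such a clause. In that case we have built a legitimate one-split problem. Markov's inequality then shows that the average error is below $1/3$ with conditional probability at least $0.7$.

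The advantage is at least $0.69-o(1)$. This contradicts Hypothesis P with $\gamma/4$ in place of $\gamma$. $\square$

Take any non-integer $b>1$ and put $k=\lfloor b\rfloor$. By (11), $q^b\,\mathrm{poly}(n)$ concepts are enough to attain the exponent $1/k$. Under Hypothesis P, Theorem 4 excludes every smaller exponent. The best exponent thus falls in steps, $1,\frac12,\frac13,\dots$, and each step costs one more factor of $q$ in the number of concepts. In particular, under Hypothesis P, polynomial time and polynomial start-up cost are incompatible with a polylogarithmic rate.

Say that a real function of a list of clauses has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ clauses. This is the samplewise degree of [BBHLS21], whose expansion we use in the proof below.

**Theorem 5.** Suppose $D\ell\le Q$, and let $\theta=N(D\ell/Q)^{k+1}$. Every function $F$ of $N$ clauses of degree at most $D$ satisfies
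$$\bigl(\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F\bigr)^2\le(e^\theta-1)\operatorname{Var}_{\rm null}F.$$

With the parameters of Hypothesis P and $\beta<\gamma/(2k+2)$, we have $\theta\to0$ even for $D=\lfloor Q^\beta\rfloor$.

*Proof.* Let $\mathcal G$ be the family of nonempty sets $G\subseteq[\ell]$ such that $\prod_{j\in G}w_j=1$ for all $w\in W$. Every such set has at least $2k+2$ elements. Given $\sigma$, the likelihood ratio of one clause is $1+K_\sigma$, where
$$K_\sigma(u,b)=\frac12\sum_{G\in\mathcal G}\prod_{j\in G}b_j\sigma(j,u_j).$$
The function $K_\sigma$ has mean zero under the null distribution.

Expand the likelihood ratio $\mathbb E_\sigma\prod_{i=1}^N\bigl(1+K_\sigma(u^i,b^i)\bigr)$ into one component for each subset of the clauses. Under the null distribution these components are orthogonal, and those involving more than $D$ clauses are orthogonal to $F$. By the Cauchy–Schwarz inequality, it is enough to show that
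$$\sum_{p=1}^D\binom Np\mathbb E X^p\le e^\theta-1,\tag{12}$$
where $X=\mathbb E_{\rm null}[K_\sigma K_{\sigma'}]$ for independent tables $\sigma$ and $\sigma'$. Averaging over $b$ and $u$ gives
$$X=\frac14\sum_{G\in\mathcal G}\prod_{j\in G}\Bigl(\frac1Q\sum_{u=1}^Q\sigma(j,u)\sigma'(j,u)\Bigr).$$

Thus $X$ is a multilinear polynomial of mean zero in independent uniform signs. Different sets $G$ contribute different monomials. Those contributed by $G$ have degree $|G|$, and their squared coefficients sum to $Q^{-|G|}/16$.

The hypercontractive inequality [O14] states that, for $p\ge2$, $\|X\|_p^2$ is at most the sum of the squared coefficients, with those of degree $i$ multiplied by $(p-1)^i$. So for $2\le p\le D$,
$$\|X\|_p^2\le\frac1{16}\sum_{i\ge2k+2}\frac{(D\ell/Q)^i}{i!}\le\left(\frac{D\ell}{Q}\right)^{2k+2}.$$
The first term of (12) is zero, and the $p$th is at most $\theta^p/p!$. $\square$

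## 4. Extensions

1. *Transfer to a new concept.* Suppose the concepts, together with their distributions, are drawn independently from a common source, as in [B00]. Keep the matrix $A$ as it stood just before a uniformly random concept, and use it to learn a fresh one. The fresh concept has the same joint distribution with $A$ as the concept it replaces. The bounds on expected average error therefore also bound the expected error on the new concept. The matrix $A$ is the whole of the acquired bias.

2. *Terms on several attributes.* A term may be any Boolean function of a bounded number $c$ of attributes, such as a frequently used short conjunct. Treat each set of $c$ attributes as a single attribute with $q^c$ values. Theorem 2 gives the same rate, and the time and start-up cost remain polynomial.

3. *A logarithmic rate.* Taking $k=\lceil\log_2 r\rceil$ in (1) gives rate $O(s^2\log r)$, with quasi-polynomial time and start-up cost.

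## Conclusion

A learner that is never told the vocabulary can obtain much of its benefit in polynomial time, with no assumption on the distributions. Over unknown hierarchies it can match the feature of Haussler's bounds that the sample size per concept does not depend on the hierarchies at all. Under Hypothesis P, the remaining power of the vocabulary size is unavoidable, and its exponent is determined by the start-up cost. Several questions are left open.

1. Can Theorem 4 be based on a standard cryptographic assumption?
2. For conjunctive concepts, can the factor $s^2$ in the rate be reduced to $s$?
3. Can the same rate be achieved by a learner that produces explicit abstract values and rules?
4. What rate is possible when the hidden terms are conjunctions of unbounded length?

## References

[**ABI86**] Alon, N., L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms* 7, 1986.

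[**AOW15**] Allen, S., R. O'Donnell and D. Witmer, "How to refute a random CSP," *FOCS*, 2015.

[**B00**] Baxter, J., "A model of inductive bias learning," *J. Artif. Intell. Res.* 12, 2000.

[**BBHLS21**] Brennan, M., G. Bresler, S. Hopkins, J. Li and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *COLT*, 2021.

[**BBV15**] Balcan, M.-F., A. Blum and S. Vempala, "Efficient representations for lifelong learning and autoencoding," *COLT*, 2015.

[**BHKL19**] Bullins, B., E. Hazan, A. Kalai and R. Livni, "Generalize across tasks: efficient algorithms for linear representation learning," *ALT*, 2019.

[**CCG10**] Cavallanti, G., N. Cesa-Bianchi and C. Gentile, "Linear algorithms for online multitask classification," *JMLR* 11, 2010.

[**DFJPW21**] Deng, Z., Z. Fryer, B. Juba, R. Panigrahy and X. Wang, "Provable hierarchical lifelong learning with a sketch-based modular architecture," arXiv:2112.10919, 2021.

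[**FPV18**] Feldman, V., W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.* 47, 2018.

[**G03**] Gentile, C., "The robustness of the p-norm algorithms," *Machine Learning* 53, 2003.

[**GLS01**] Grove, A., N. Littlestone and D. Schuurmans, "General convergence results for linear discriminant updates," *Machine Learning* 43, 2001.

[**GRS93**] Goldman, S., R. Rivest and R. Schapire, "Learning binary relations and total orders," *SIAM J. Comput.* 22, 1993.

[**GW95**] Goldman, S. and M. Warmuth, "Learning binary relations using weighted majority voting," *Machine Learning* 20, 1995.

[**H86**] Haussler, D., "Quantifying the inductive bias in concept learning (extended abstract)," *AAAI*, 1986.

[**HKS12**] Hazan, E., S. Kale and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," *COLT*, 2012.

[**HM16**] Hazan, E. and T. Ma, "A non-generative framework and convex relaxations for unsupervised learning," *NIPS*, 2016.

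[**HPP16**] Herbster, M., S. Pasteris and M. Pontil, "Mistake bounds for binary matrix completion," *NIPS*, 2016.

[**KMOW17**] Kothari, P., R. Mori, R. O'Donnell and D. Witmer, "Sum of squares lower bounds for refuting any CSP," *STOC*, 2017.

[**KSKO20**] Kong, W., R. Somani, S. Kakade and S. Oh, "Robust meta-learning for mixed linear regression with small batches," *NeurIPS*, 2020.

[**L88**] Littlestone, N., "Learning quickly when irrelevant attributes abound," *Machine Learning* 2, 1988.

[**MPR13**] Maurer, A., M. Pontil and B. Romera-Paredes, "Sparse coding for multitask and transfer learning," *ICML*, 2013.

[**O14**] O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9 and 10.

[**RS88**] Rivest, R. and R. Sloan, "Learning complicated concepts reliably and usefully," *AAAI*, 1988.

[**SL14**] Steinhardt, J. and P. Liang, "Adaptivity and optimism: an improved exponentiated gradient algorithm," *ICML*, 2014.

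[**TRW05**] Tsuda, K., G. Rätsch and M. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *JMLR* 6, 2005.

[**U86**] Utgoff, P., "Shift of bias for inductive concept learning," in *Machine Learning II*, Morgan Kaufmann, 1986.
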